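# The Steiner Problem in Random Complete Networks: Optimum and Directed Cut Bound at Low Terminal Density

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Steiner problem in the complete network on $n$ vertices with independent exponential edge costs of mean $n$. The number $r$ of terminals satisfies $n^a\le r=o(n)$ for a fixed $a>0$. With $\Lambda=\ln(n/r)$, we show that with high probability the optimal cost per terminal is
$$\Lambda-2\ln\Lambda+1+\gamma+\ln\big(j_0J_1(j_0)\big)+o(1).$$
Here $\gamma$ is Euler's constant, $J_0$ and $J_1$ are Bessel functions, and $j_0$ is the first positive zero of $J_0$. To our knowledge, only the leading term was known. A polynomial time heuristic attains this value. The directed cut relaxation and the hypergraphic relaxation fall short of it by at least $1-o(1)$ per terminal, and by exactly $1+o(1)$ if $a>1/2$. As a consequence, for a small fixed proportion of terminals, plain vertex branching with the directed cut bound needs exponentially many nodes with probability close to one.

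**Keywords:** Steiner problem; random networks; directed cut relaxation; dual ascent; branch-and-bound

## 1 Introduction

The Steiner problem in networks asks for a cheapest tree containing a given set of terminals. The exact algorithm of Polzin and Vahdati Daneshmand [14] owes much of its success to the directed cut relaxation. They report that this relaxation has no gap on any of the random D-instances of the OR-Library. Worst case results do not explain this: the integrality gap has only recently been shown to be below 2 [8, 12].

It is natural to suspect that the relaxation is asymptotically exact on random networks. The cheap edges of such networks form few short cycles, so the small configurations known to cause gaps are rare. For the traveling salesman problem in the corresponding random model, the linear relaxation is indeed asymptotically exact [16]. We show that this fails for the Steiner problem when the proportion of terminals is small, and we determine the gap.

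This requires a much more precise knowledge of the optimum than was available. Bollobás, Gamarnik, Riordan and Sudakov [7] proved that, in our scaling, it is $(1+o(1))(r-1)\ln(n/r)$ for $2\le r=o(n)$. Later work treats trees of bounded depth [4] and non-rigorous cavity computations [5]. The optimum and the relaxation turn out to agree in their first two terms and to differ in the third.

Section 2 provides three tools. Lower bounds are proved in section 3 and matching upper bounds in section 4. Section 5 deals with branch-and-bound, and section 6 lists what remains open.

### 1.1 Definitions and Notations

The network $G=(V,E,c)$ is complete, with $|V|=n$. Its edge costs are independent and exponential with mean $n$. Distances are denoted by $d$. The terminal set $R=\{z_1,\dots,z_r\}$ is fixed, and $z_1$ is the root. We write $OPT$ for the cost of a Steiner minimal tree.

A **Steiner cut** is a set $W\subseteq V\setminus\{z_1\}$ containing a terminal. The **directed cut relaxation** $LP_C$ has a variable $x_{uv}\ge0$ for each orientation of each edge. It minimizes $c^Tx$ subject to $x(\delta^-(W))\ge1$ for all Steiner cuts $W$.

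The **hypergraphic relaxation** $LP_H$ assigns non-negative weights to arborescences whose roots and leaves are terminals, and minimizes their weighted cost. For every non-empty $W\subseteq R\setminus\{z_1\}$, the arborescences with root outside $W$ and a terminal in $W$ must have total weight at least 1. The optimal values satisfy $v(LP_C)\le v(LP_H)\le OPT$ (see [15]).

We put
$$\Lambda:=\ln(n/r),\qquad \rho^*:=j_0J_1(j_0)=1.248\ldots,\qquad \Phi:=\Lambda-2\ln\Lambda+\gamma+\ln\rho^* .$$
The abbreviation **whp** means with probability tending to 1. A bound with an error $o(r)$ holds whp if, for every fixed $\epsilon>0$, it holds whp with the error $\epsilon r$. Convolution is denoted by $*$.

### 1.2 Results

**Theorem 1.1** Let $a>0$ be fixed and $n^a\le r=o(n)$. Then whp:

1. $OPT=r(\Phi+1)+o(r)$, and a tree of cost $r(\Phi+1)+o(r)$ is found in polynomial time.
2. $v(LP_C)\le v(LP_H)\le r\Phi+o(r)$.
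3. If $a>1/2$, both relaxations have value $r\Phi+o(r)$.

By **plain branch-and-bound** we mean the following scheme. A node is split by declaring a non-terminal to be a terminal in one child and deleting it in the other. A node may be closed only if its $LP_C$ value is at least $OPT$. No reduction tests are used.

**Corollary 1.2** For every $\epsilon>0$ and every sufficiently small fixed $\alpha>0$ there is $\delta>0$ such that the following holds for $r=\lfloor\alpha n\rfloor$ and large $n$. With probability at least $1-\epsilon$, we have $|OPT-v(LP_C)-r|\le\epsilon r$, and every plain branch-and-bound tree has at least $2^{\delta n}$ nodes.

The idea is that $\Phi$ is the cost per terminal at which large trees on typical terminals begin to exist. A fractional solution can average over such trees. An integral solution has to use every terminal, which reduces the number of choices by the factor $r!/r^r\approx e^{-r}$. This is paid for with $r$ additional units of cost.

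## 2 Tools

### 2.1 A Reduction by Dual Ascent

We use a truncated, undirected form of dual ascent [17]. Let $M$ be an integer with $M\to\infty$ and $M\le\Lambda^{11}$. Initially $\tilde c:=c$. A non-terminal is **free** as long as it belongs to no ball.

The terminals are processed in order. For a terminal $z$, start with $S=\{z\}$ and lower $\tilde c$ at unit speed on all edges leaving $S$. When such an edge reaches zero, there are two cases:

- If its outer end is free, add that end to $S$. Stop when $|S|=M$; then $z$ is called **complete**.
- Otherwise stop, and call the edge a **collision**. If its outer end is an unprocessed terminal, that terminal receives a singleton ball of radius 0 and is skipped later.

The final set $S$ is the **ball** of $z$, and the elapsed time $t_z$ is its radius.

**Lemma 2.1**

(a) Given the history of the process, the reduced costs of all edges that are neither collisions nor inside a ball are independent and exponential with mean $n$.

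(b) Whp there are at most $r/\Lambda^3$ collisions, $\sum t_z=r(\ln M+\gamma)+o(r)$, and $\sum t_z^2\le r\Lambda$.

(c) Every $x$ feasible for $LP_C$ satisfies $c^Tx\ge\sum_{z\ne z_1}t_z+\tilde c^Tx$.

(d) If $p$ lies in the ball of $z$ and $u$ is free at the end, then $d(z,u)\le t_z+\tilde c(p,u)$.

**Proof:** Part (a) is the lack of memory of the exponential distribution.

While $|S|=i$, the waiting time is exponential with mean $\frac{n}{i(n-i)}=\frac1i+\frac1{n-i}$. The next edge is a collision with probability at most $rM/(n-M)$. So the expected number of collisions is $O(rM^2e^{-\Lambda})$. Complete each interrupted sequence of waiting times by independent variables. This gives independent sums $\bar t_z\ge t_z$ with mean $\ln M+\gamma+o(1)$ and variance $O(1)$. Whp $\sum\bar t_z^2\le r\Lambda$, and $\bar t_z\neq t_z$ for at most $2r/\Lambda^3$ terminals. The inequalities of Chebyshev and Cauchy–Schwarz now give (b).

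For $z\ne z_1$, each intermediate set $S$ is a Steiner cut, which gives (c).

If $p$ joined the ball at time $t$, then $d(z,p)\le t$, and the edge $(p,u)$ was lowered by exactly $t_z-t$. This gives (d). □

From now on we condition on a history satisfying (b). In particular, $t_{z_1}=o(r)$.

### 2.2 Balanced Shapes

For $\omega>0$ let $\psi_\omega(x):=\omega J_1(\omega x)/x$. Its Laplace transform $\Psi(s)=\sqrt{s^2+\omega^2}-s$ satisfies $s\Psi-\omega^2/2=-\Psi^2/2$. Hence $\psi_\omega$ is the unique solution of the Volterra problem
$$\psi'=-\tfrac12\,\psi*\psi,\qquad \psi(0)=\omega^2/2. \tag{2.1}$$
The function $\psi_{j_0}$ is positive and decreasing on $[0,1]$, with $\psi_{j_0}(1)=\rho^*$.

A **shape** of order $k\ge3$ is a tree with leaves $1,\dots,k$, inner nodes of degree 3, and non-negative edge lengths with sum $k-1$. The **surplus** of a branch at an inner node is its number of leaves minus its length. The three surpluses at a node have sum 1. The shape is **balanced** if all surpluses are non-negative.

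For each topology, the balanced shapes form a polytope of dimension $2k-4$. We measure its volume using all lengths but one as coordinates. Let $V_k$ be the sum of these volumes over all topologies, divided by $(k-1)!$.

**Lemma 2.2** $V_k=\Theta\big(k^{-3/2}(\rho^*)^{-k}\big)$.

**Proof:** Hang the shape from leaf $k$. It is balanced if and only if the two lower surpluses at each inner node are non-negative and have sum at most 1. Passing upwards along an edge decreases the surplus by the length of the edge, and the surplus arriving at leaf $k$ is 0. Therefore $V_k=p_{k-1}(0)$, where for $x\in[0,1]$
$$p_1(x)=1,\qquad p_m(x)=\tfrac12\sum_{i=1}^{m-1}\int_x^1(p_i*p_{m-i})(y)\,dy .$$
The $p_m$ are bounded by the Catalan numbers. So for small $\rho>0$ the series $\psi=\sum\rho^mp_m$ converges. It satisfies $\psi'=-\frac12\psi*\psi$ and $\psi(1)=\rho$.

Write $u:=\psi(0)=\omega^2/2$. By (2.1), $\rho=\omega J_1(\omega)$. Thus $u=\rho\,\varphi(u)$, where
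$$\varphi(u)=\frac{\omega}{2J_1(\omega)}=\prod_i\big(1-2u/j_{1,i}^2\big)^{-1}$$
and the $j_{1,i}$ are the positive zeros of $J_1$. All coefficients of $\varphi$ are positive. Since $(\omega J_1(\omega))'=\omega J_0(\omega)$ and $j_0<j_{1,1}$, the function $u/\varphi(u)$ has a stationary point inside the disc of convergence of $\varphi$, with value $\rho^*$. Under these conditions the coefficient of $\rho^m$ in $u$ is $\Theta(m^{-3/2}(\rho^*)^{-m})$ [10, Theorem VI.6]. □

Giving length $2/3$ to the leaf edges and $1/3$ to the others makes all surpluses $1/3$. Shrink each polytope towards this point by the factor $1-\eta$, and call the resulting shapes **$\eta$-balanced**. Their normalized volume is $(1-\eta)^{2k-4}V_k$. All their lengths and surpluses are at least $\eta/3$.

**Observation 2.3** In an $\eta$-balanced shape, the subtree spanned by $p$ leaves, $2\le p<k$, has length at least $p-1+\eta/3$.

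**Proof:** It arises by deleting one or more disjoint branches. Its length is $p-1$ plus the sum of their surpluses. □

### 2.3 Distances

The next estimate uses the standard analysis of Dijkstra's algorithm in this model (see [11]).

**Lemma 2.4** For a fixed non-empty set $B$ and a vertex $u$, the variable $(d(u,B)-\ln(n/|B|))^+$ has second moment $O(1)$. The set $B$ can be connected at expected cost $|B|(\ln(n/|B|)+O(1))$.

**Proof:** Let $u\notin B$, and suppose that the $N$-th vertex reached from $u$ is the first one in $B$. Then $N$ is independent of the waiting times, $\mathbb EN\le n/|B|$, and $\Pr(N\ge i)\le\frac{n-i}{n-1}$. Given $N$, the distance has variance $O(1)$ and mean at most $1+\ln N+\sum_{i\le N}\frac1{n-i}$. The last sum has $L^2$-norm at most $\sum_i((n-i)(n-1))^{-1/2}\le2$. By Markov's inequality, $\ln(N|B|/n)$ has an exponential upper tail. This proves the first claim.

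For the second, join each vertex of $B$ to the nearest earlier one. □

## 3 Lower Bounds

In this section $M:=\lceil\ln\Lambda\rceil$. Contract each ball to a **heavy** node, of mass $M$. The free vertices are **light** nodes, of mass 1. Give the collisions fresh exponential costs, and keep a cheapest edge between each two nodes. In the resulting network $H$, the edge costs $w$ are independent. The density of $w_{uv}$ is at most the product of the masses of $u$ and $v$, divided by $n$.

Fix $0<\rho<\rho^*$ and $0<\theta<1$. Put $\beta:=rM/n$, and define the **price** $D$ by $\beta e^DD^2=\rho$. Then
$$\ln M+\gamma+D=\Phi+\ln(\rho/\rho^*)+o(1). \tag{3.1}$$

### 3.1 Counting Subtrees

All rooted trees in this section have only heavy leaves. For a node $v$ of such a tree, let $w(v)$ be the cost of the edge to its parent. Define, from the leaves upwards,
$$S(v):=D\cdot[v\text{ heavy}]+\sum_{u\text{ child of }v}g(u),\qquad b(v):=\min\{D,S(v)\},\qquad g(v):=(b(v)-w(v))^+ .$$
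A related recursion, without terminals and truncation, is used by Aldous [1].

We call $S(v)-b(v)$ the **overflow** and $(w(v)-b(v))^+$ the **waste** at $v$. A root without a parent edge has no waste. Summing over the nodes of a forest that contains all heavy nodes and has $s$ components with heavy roots, we get
$$\text{cost}=(r-s)D-\text{total overflow}+\text{total waste}. \tag{3.2}$$

A tree **planted** at $u$ is a rooted tree not containing $u$, together with an edge from its root to $u$. Its **value** is the $g$-value of its root. A rooted or planted tree is **live** if all its $g$-values are positive.

Put $\sigma:=D^{-3/2}$. A planted tree with $m$ nodes receives the weight $\exp(\sigma m-(1+\theta)\cdot\text{total waste})$.

We now define a measure $\mu$ on values. Sum over all unlabelled planted trees with nodes marked heavy or light, and integrate the weight over all edge costs with respect to Lebesgue measure. Include a factor $\beta$ for each heavy node and a factor $M$ for each child of a heavy node, and divide by the number of automorphisms.

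A light node can be chosen in $H$ in at most $n$ ways, and a heavy node in at most $r$ ways. So the expected total weight of the trees planted at $u$ with value in a set $A$ is at most $\mu(A)$ times the mass of $u$.

**Lemma 3.1** For large $n$, the measure $\mu$ has mass at most $\sigma$ at 0, and on $(0,D)$ it has density at most $f(x)=O(e^{-x}D^{-2})$. This remains true if the factor $\beta$ is replaced by $(1+1/\ln n)\beta$.

**Proof:** Let $\kappa:=(\rho^*-\rho)/2$ and $\psi(x):=\psi_{j_0}(x)-\kappa x$ on $[0,1]$. Then $\psi>0$, $\psi(1)=\rho+\kappa$, and $-\psi'\ge\frac12\psi*\psi+\kappa$. Extend $\psi$ by zero and put $f(x):=e^{-x}D^{-2}\psi(x/D)$. Uniformly in $y\ge 0$,
$$F(y):=\sum_{i\ge2}\frac{f^{*i}(y)}{i!}=e^{-y}D^{-3}\Big(\tfrac12(\psi*\psi)(y/D)+O(1/D)\Big). \tag{3.3}$$

We use induction on the height of the trees. The claimed bound has total mass at most $2\sigma$. The children of the root form an unordered family of lower planted trees, and for a light root those of value 0 contribute a factor at most $e^\sigma$. The density at $x\in(0,D)$ equals the measure of the rooted trees with $b>x$ at the root. So it is at most
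$$\hat f(x):=e^{2\sigma}\Big(\int_x^Df+\int_x^\infty F\Big)+(1+1/\ln n)\,\beta e^{\sigma+2M\sigma}.$$
By (3.3), $\hat f(D)=(\rho+o(1))e^{-D}D^{-2}\le f(D)$. On $(0,D)$,
$$-\hat f'=e^{2\sigma}(f+F)=f+e^{-x}D^{-3}\Big(\tfrac12(\psi*\psi)(x/D)+O(D^{-1/2})\Big)\le-f'.$$
Hence $\hat f\le f$.

The rooted trees with $b=0$ at the root have measure at most $e^\sigma(e^\sigma-1)$. Integrating over the waste on the top edge, the mass at 0 is at most
$$\frac{f(0)+e^\sigma(e^\sigma-1)}{1+\theta}=\frac{(1+o(1))\sigma}{1+\theta}\le\sigma .\qquad\square$$

Let $o_v$ be the largest overflow at $v$ in a live tree rooted at $v$, or 0 if there is no such tree.

**Observation 3.2** Whp $\sum_vo_v=o(r)$.

**Proof:** Bound the maximum by the sum over all trees. A light node needs at least two children to overflow, so $\mathbb Eo_v\le\int_D^\infty(y-D)F(y)\,dy=O(e^{-D}D^{-3})=O(\beta/D)$. For a heavy node, $\mathbb Eo_v\le Me^{2M\sigma}\int xf(x)\,dx=O(M/D^2)$. The total expectation is $O(rM/D)=o(r)$. □

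### 3.2 The Optimum

**Lemma 3.3** Whp $OPT\ge r(\Phi+1)-o(r)$.

**Proof:** Take a Steiner minimal tree and contract the balls. Choose a spanning tree of the result, prune light leaves, and root it at the ball of $z_1$. Delete the edges between pairs of balls joined by a collision. What remains is a forest in $H$ that contains all heavy nodes. Its roots and leaves are heavy, and it has at most $s_0:=r/\Lambda^3+1$ components.

Discarding branches of value 0 shows that the overflow at $v$ is at most $o_v$. By Lemma 2.1, (3.2) and Observation 3.2, whp
$$OPT\ge r(\ln M+\gamma+D)+\text{total waste}-o(r).$$

Let $Z$ be the sum of $\exp(-(1+\theta)\cdot\text{total waste})$ over all forests of this kind. In the count leading to $\mu$, a component contributes at most $re^{2M\sigma}\le2r$. That count allows $r^r$ choices for the $r$ heavy nodes, whereas only $r!$ are possible. Therefore
$$\mathbb EZ\le\frac{r!}{r^r}\sum_{s\le s_0}\frac{(2r)^s}{s!}=e^{-r+o(r)} .$$
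A forest with total waste at most $(1-\theta)r$ would imply $Z\ge e^{-(1-\theta^2)r}$. So whp there is none. Now use (3.1), with $\rho$ close to $\rho^*$ and $\theta$ close to 0. □

### 3.3 The Cut Relaxation

We need two properties of minimal solutions. They belong to the redundant constraints discussed in [13, 14], and we include the short proof. Write $y_v:=x(\delta^-(\{v\}))$.

**Observation 3.4** A componentwise minimal feasible solution of $LP_C$ satisfies $y_v\le1$ for all $v$, and $x_{uv}+x_{vu}\le y_v$ unless $v$ is the root.

**Proof:** Each arc in the support enters a tight Steiner cut. If $W$ is tight and $I$ avoids the root, then $I\cup W$ is a Steiner cut, so submodularity gives $x(\delta^-(I\cap W))\le x(\delta^-(I))$. Intersecting tight cuts for all support arcs into $v$ yields $y_v\le1$.

If $x_{vu}>0$, let this arc enter the tight cut $W$. Then $1\le x(\delta^-(W\cup\{v\}))\le1-x_{vu}+y_v-x_{uv}$. □

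**Lemma 3.5** If $a>1/2$, then whp $v(LP_C)\ge r\Phi-o(r)$.

**Proof:** Let $g_{uv}$ be the largest value of a live tree with root $u$ planted at $v$, or 0 if there is none. Put $S_v:=D\cdot[v\text{ heavy}]+\sum_ug_{uv}$. Whp no node has more than $\ln^2n$ edges cheaper than $D$, so $S_v\le2\ln^3n$ for all $v$. By Lemma 3.1 and the factor $e^{\sigma m}$ in the weights, whp no live planted tree has more than $\ln^4n$ nodes.

Call $v$ **bad** in the following two cases.

I) A live tree planted at $v$ contains a node $u$, other than its root, with $w_{uv}<D$. Counting only trees of the permitted size, the expected number of such $v$ is $O(M^2D\ln^4n)$.

II) Two live trees $T_1,T_2$ planted at $v$ have different roots and share a node other than $v$. Condition on $T_1$, of the permitted size. Cut $T_2$ off at its topmost nodes in $T_1$, and treat these as heavy leaves. The pruned tree is still live and has no edge in common with $T_1$. In the count, each new leaf contributes a factor at most $M\ln^4n/n$. Multiplying this factor by $r/\ln^5n$ adds only $\beta/\ln n$ to $\beta$. So by Lemma 3.1, the expected number of pruned trees with at least one new leaf is at most $\ln^5n/r$. The expected number of trees $T_1$ is at most 1. Hence the expected number of such $v$ is at most $n\ln^5n/r$.

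Put $\ell_v:=S_v$ if $v$ is bad and $\ell_v:=o_v$ otherwise. Since $a>1/2$, whp $\sum\ell_v=o(r)$. We claim that for all $u\neq v$
$$\min\{w_{uv},D\}\ge S_v-\ell_v-g_{uv}-g_{vu}. \tag{3.4}$$
This is trivial for bad $v$. Otherwise the trees attaining the positive values $g_{u'v}$ meet only in $v$, so $S_v-D\le o_v$. This settles the case $w_{uv}\ge D$. If $w_{uv}<D$, the trees with $u'\ne u$ also avoid $u$. Joining them at $v$ and planting the result at $u$ gives $g_{vu}\ge\min\{D,S_v-g_{uv}\}-w_{uv}$, which implies (3.4).

Project an optimal solution of $LP_C$ to the contracted network, and decrease it to a minimal feasible solution $x$. Multiply (3.4) by $x_{uv}$ and sum. By Observation 3.4,
$$\begin{aligned}\sum x_{uv}\min\{w_{uv},D\}&\ge\sum_vy_v(S_v-\ell_v)-\sum_v\sum_u(x_{uv}+x_{vu})g_{uv}\\&\ge(r-1)D-\sum_v\ell_v-S_{\rm root}=rD-o(r).\end{aligned}$$
Restoring the zero cost of a collision lowers the left side by at most $D$, which amounts to $o(r)$ in total. Lemma 2.1(c) and (3.1), with $\rho$ close to $\rho^*$, complete the proof. □

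## 4 Upper Bounds

Now run the process of section 2.1 with $M:=\lceil\Lambda^{10}\rceil$. Put $k:=\lceil\ln^2\Lambda\rceil$ and $h:=\lceil3k\Lambda\rceil$. Fix $\rho>\rho^*$, and fix $\eta\in(0,1)$ with $(1-\eta)^2\rho>\rho^*$.

Let $U$ be a set of at least $r/\Lambda^2$ complete terminals. The vertices of their balls are called **ports**. There are $\beta n$ of them, where now $\beta:=M|U|/n$. Put $\lambda:=\ln(1/\beta)=\Lambda+O(\ln\Lambda)$, and define $D_U$ by $\beta e^{D_U}D_U^2=\rho$. Uniformly in $U$,
$$\ln M+\gamma+D_U=\Phi+\ln(\rho/\rho^*)+\ln(r/|U|)+o(1). \tag{4.1}$$

A **$U$-tree** is a tree with $k$ ports as its leaves, free inner vertices, at most $h$ edges, and reduced cost at most $L_0:=(k-1)D_U$. It is **proper** if its leaves lie in different balls.

### 4.1 Many Cheap Trees

**Lemma 4.1** For each $U$, with probability $1-o(1)$ uniformly in $U$, there are $N:=\lfloor M|U|/\Lambda^4\rfloor$ vertex-disjoint $U$-trees.

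**Proof:** Call a $U$-tree **admissible** if its reduced cost $L$ lies in $[L_0-\xi,L_0]$ and it is a subdivision of an $\eta$-balanced shape scaled by $L/(k-1)$. The number $\xi\le1$ is chosen below. Let $X$ count the admissible trees.

*First moment.* The expected number of paths between two given vertices, with free inner vertices and length in $dt$, is at most
$$\sum_{i\ge1}n^{i-1}n^{-i}\frac{t^{i-1}}{(i-1)!}\,dt=\frac{e^t}{n}\,dt. \tag{4.2}$$
A shape has $k-2$ inner nodes and $2k-3$ edges. So the expected number of admissible trees with a given port as a leaf is at most
$$\nu:=\beta^{k-1}(1-\eta)^{2k-4}V_k\int_{L_0-\xi}^{L_0}e^L\Big(\frac L{k-1}\Big)^{2k-4}dL .$$
For $\xi=1$, Lemma 2.2 gives $\nu=\Omega\big(((1-\eta)^2\rho/\rho^*)^kk^{-3/2}\Lambda^{-2}\big)\to\infty$. Choose $\xi$ so that $\nu=\Lambda^{-3}$.

This estimate is asymptotically exact. In the sum leading to $\nu$, the number of subdividing vertices is Poisson with mean $L\le1.1k\Lambda$, so the limit $h$ costs a factor $1-o(1)$. The same holds for requiring distinct vertices, for requiring free inner vertices, and for the omitted density factor $e^{-L/n}$. Indeed, $h(h+rM)/n\to0$ and $k^2/(\beta n)\to0$. Thus $\mathbb EX=(1-o(1))\beta n\nu/k$, and $N=o(\mathbb EX)$.

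*Overlaps.* Condition on an admissible tree $T$ and its costs. We show that the expected number of admissible trees $T'\ne T$ meeting $T$ is $o(1)$.

Let $T\cap T'$ have components $F_1,\dots,F_m$, where $F_i$ contains $p_i$ ports and has length $L_i$. Put $p:=\sum p_i$. If $T'$ has $q$ branching vertices outside $T$, the rest of $T'$ consists of $m+q+k-p-1$ paths. The $F_i$ are determined by their at most $k+2m$ leaves. So there are $\Lambda^{O(k+m)}$ choices for the $F_i$ and for the pattern in which the paths are attached. By (4.2) and $L_0\le(k-1)\lambda$, each choice contributes at most
$$\Lambda^{O(k+m)}(\beta n)^{k-p}\,n^q\,n^{-(m+q+k-p-1)}e^{L_0-\sum L_i}\le\Lambda^{O(k+m)}(\beta n)^{1-m}e^{-\sum E_i},$$
where $E_i:=L_i-(p_i-1)\lambda$.

If $p_i=0$, then $E_i\ge\lambda$. If $p_i=1$, then $E_i=L_i\ge0$. The case $p_i=k$ would force $T'=T$. The scale of $T$ is $\lambda-O(\ln\Lambda)$, so for $2\le p_i<k$ Observation 2.3 gives $E_i\ge\eta\lambda/3-O(k\ln\Lambda)\ge\eta\lambda/4$.

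Since $\beta n\ge n^a$, the terms with $m\ge2$ sum to $o(1)$. So do those with $m=1$ and $E_1\ge\eta\lambda/4$.

In the remaining case $m=p_1=1$ and $L_1<\eta\lambda/4$. Then, in both trees, $F_1$ is a proper initial piece of the path starting at a port. There are at most $h+1$ choices for its other end. The rest of $T'$ has this end as a leaf, and one length of its scaled shape is shortened by $L_1$. The expected number of such completions is at most $e^{-L_1}\nu$. This case contributes at most $(h+1)\nu=o(1)$.

It follows that $\operatorname{Var}X\le(1+o(1))\mathbb EX$, and that in expectation only $o(\mathbb EX)$ admissible trees meet another one. The lemma follows from the inequalities of Chebyshev and Markov. □

When families of $N$ disjoint $U$-trees exist, choose one uniformly at random. The distribution of the relevant costs and the definition of a $U$-tree are invariant under permutations of the ports. Hence:

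(†) The leaf sets of the chosen family are $N$ uniformly random disjoint $k$-sets of ports.

In particular, each of its trees is improper with probability at most $k^2/|U|$.

The next lemma and its greedy use follow the scheme of Bollobás [6] for colouring random graphs.

**Lemma 4.2** Whp every set $U$ of at least $r/\Lambda^2$ complete terminals has a proper $U$-tree.

**Proof:** Let $Y$ be the largest number of vertex-disjoint proper $U$-trees, and let $y:=\lfloor N/2\rfloor$. By Lemma 4.1 and (†), $\Pr(Y\ge y)\ge1/2$. Changing one cost changes $Y$ by at most 1, and $Y\ge y$ is certified by $hy$ costs. For such a variable, Talagrand's inequality [2, Theorem 7.7.1] states that
$$\Pr\big(Y\le y-t\sqrt{hy}\big)\Pr(Y\ge y)\le e^{-t^2/4}.$$
So $\Pr(Y=0)\le2e^{-y/(16h)}\le e^{-r\Lambda}$. There are at most $2^r$ sets $U$. □

### 4.2 Connecting the Trees

Let $B$ consist of the first $\lceil r/\Lambda^2\rceil$ terminals, and put $X_z:=(d(z,B)-\Lambda-2\ln\Lambda)^+$. We apply Lemma 2.4 to the unconditioned network. It shows that whp:

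- $B$ is contained in a tree of cost $o(r)$, which we call the **backbone**;
- $\sum_zX_z^2\le r\sqrt k$.

By Cauchy–Schwarz, $\sum_zX_z/k=o(r)$, and any $O(r/\Lambda^{3/2})$ terminals can be joined to $B$ at total cost $o(r)$.

Consider a proper $U$-tree, and let $K$ be the set of its $k$ terminals. By Lemma 2.1(d), $K$ can be connected in $G$ at cost at most $(k-1)D_U+\sum_{z\in K}t_z$. Add a shortest path from $K$ to $B$. Since $\Lambda+2\ln\Lambda=D_U+o(k)$, we obtain an arborescence rooted in $B$ and containing $K$, of cost at most
$$\sum_{z\in K}\big(t_z+X_z/k+D_U+o(1)\big). \tag{4.3}$$

### 4.3 A Greedy Heuristic

Start with the backbone, and let $U$ be the set of all complete terminals. While $|U|\ge r/\Lambda^2$, find a tree of minimum reduced cost whose inner vertices are free and whose leaves lie in $k$ different balls of $U$. Add the corresponding arborescence, and remove its $k$ terminals from $U$. Finally, join all remaining terminals to $B$.

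Each minimum can be found by colour coding of the balls [3] and the dynamic program of Dreyfus and Wagner [9], with ports allowed only as leaves. This takes time $2^{O(k)}n^{O(1)}$, which is polynomial because $k=O((\ln\ln n)^2)$.

**Lemma 4.3** Whp the heuristic has cost at most $r(\Phi+1)+o(r)$.

**Proof:** By Lemma 4.2, the bound (4.3) applies in every step. The size of $U$ drops by $k$ each time, so
$$\sum_{\rm steps}k\ln(r/|U|)\le\int_0^r\ln(r/u)\,du=r .$$
By (4.1) and Lemma 2.1(b), the total cost is at most $r(\Phi+1+\ln(\rho/\rho^*))+o(r)$. The heuristic does not depend on $\rho$, which may be taken arbitrarily close to $\rho^*$. □

### 4.4 A Fractional Solution

**Lemma 4.4** Whp $v(LP_H)\le r\Phi+o(r)$.

**Proof:** Let $U$ be the set of all complete terminals, so that $\ln(r/|U|)=o(1)$. Take the random family from (†). The number $n_z$ of its leaves in the ball of $z$ is hypergeometric. It has mean $\Delta:=Nk/|U|\ge\Lambda^6$ and variance at most $\Delta$. Put $\Delta':=(1-\Lambda^{-2})\Delta$.

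Call $z\in U$ deficient if $n_z<\Delta'$ or if its ball meets an improper tree of the family. This has probability at most $\Lambda^4/\Delta+\Delta k^2/|U|=O(\Lambda^{-2})$. So whp at most $r/\Lambda^{3/2}$ terminals are deficient.

Give weight $1/\Delta'$ to the arborescence of each proper tree. Give weight 1 to the backbone, rooted at $z_1$, and to a shortest path from $B$ to each deficient or incomplete terminal. This is feasible for $LP_H$. A set of terminals meeting $B$ is entered by the backbone, and every terminal outside $B$ lies in arborescences rooted in $B$ of total weight at least 1.

Let $a_z$ be the summand in (4.3). The cost is at most $\sum_{z\in U}(n_z/\Delta')a_z+o(r)$. We have $\sum a_z^2=O(r\Lambda^2)$. Also $\mathbb E(n_z/\Delta'-1)^2=O(\Lambda^{-4})$, so whp $\sum(n_z/\Delta'-1)^2\le r/\Lambda^3$. By Cauchy–Schwarz, the cost is at most $\sum a_z+o(r)$. By (4.1), this is at most $r(\Phi+\ln(\rho/\rho^*))+o(r)$. Let $\rho$ tend to $\rho^*$. □

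Lemmas 3.3 and 4.3 prove part 1 of Theorem 1.1. Lemmas 4.4 and 3.5 prove parts 2 and 3.

## 5 Branch-and-Bound

**Proof of Corollary 1.2:** We may assume $\epsilon<1/2$. For every sufficiently small $\alpha$ and all large $n$, with probability at least $1-\epsilon/2$,
$$|OPT-v(LP_C)-r|\le\epsilon r\qquad\text{and}\qquad v(LP_C)\le r\Lambda\le n.$$
Otherwise we could choose counterexamples with $\alpha\to0$ and $r\ge n^{2/3}$, contradicting Theorem 1.1.

Fix such an $\alpha$, a minimal optimal solution $x$ of $LP_C$, and a small $\zeta\in(0,\alpha)$. Consider a node at which the vertices of $I$ have been made terminals and those of $O$ have been deleted, with $|I|+|O|\le\delta n$. For $u\notin O$, put $q_u:=1$ if $u\in I$, and $q_u:=\sum_{v\in O}x_{vu}$ otherwise. By Observation 3.4, $q_u\le1$.

Let $\deg_K(v)$ count the edges at $v$ that are cheaper than $K$. The other arcs carry total $x$-value at most $n/K$. Therefore
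$$\sum_uq_u\le\delta n+n/K+\Big(\delta n\sum_v\deg_K(v)^2\Big)^{1/2}.$$
We have $\mathbb E\deg_K(v)^2\le K^2+K$. Choose first $K$ large and then $\delta$ small. With probability at least $1-\epsilon/4$, the right side is then at most $\zeta n$, simultaneously for all such nodes.

Let $B$ consist of the first $\lceil\zeta n\rceil$ terminals. Remove from $x$ all arcs at $O$. Add, with value 1, an arborescence inside $R$ that connects $B$ to the root. For each $u\notin O$, add with value $q_u$ a shortest path from $B$ to $u$ inside $R\cup\{u\}$.

The result is feasible at the node. A cut meeting $B$ is entered by the arborescence. Any other cut $W$ gains $\sum_{u\in W}q_u$. This is at least 1 if $W$ meets $I$, and otherwise it replaces the arcs lost from $O$.

Apply Lemma 2.4 to the networks on $R$ and on $R\cup\{u\}$, whose distances are scaled by about $1/\alpha$. By the inequalities of Markov and Cauchy–Schwarz, with probability at least $1-\epsilon/4$ the added cost is at most
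$$C\big(\zeta\ln(1/\zeta)+\sqrt\zeta\,\big)n$$
for all $q\in[0,1]^V$ with $\sum q_u\le\zeta n$. Here $C$ depends only on $\alpha$ and $\epsilon$. For small $\zeta$ this is less than $r/2$, so the $LP_C$ value of the node is below $OPT$. Hence no node of depth at most $\delta n$ can be closed. □

## 6 Concluding Remarks

In the range of Theorem 1.1, a greedy heuristic is optimal up to $o(1)$ per terminal, while both relaxations lose at least $1-o(1)$ per terminal. The fractional solution of section 4.4 is a combination of arborescences with terminal leaves. It therefore satisfies the flow-balance constraints used in [14], so these do not close the gap either.

The results are asymptotic and concern complete networks with exponential costs. They do not contradict the observations in [14], which were made on sparse networks of moderate size.

Several questions are not settled here:

- For a fixed proportion $\alpha$ of terminals, we do not prove that $OPT/n$ converges.
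- We do not decide whether the gap disappears for large $\alpha$.
- The condition $a>1/2$ is used only to bound the contribution of the bad nodes in Lemma 3.5, and may be unnecessary.
- Corollary 1.2 does not cover branching combined with reduction tests.

## References

[1] D. J. Aldous. Percolation-like scaling exponents for minimal paths and trees in the stochastic mean field model. *Proceedings of the Royal Society A*, 461:825–838, 2005.

[2] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, third edition, 2008.

[3] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42:844–856, 1995.

[4] O. Angel, A. D. Flaxman, and D. B. Wilson. A sharp threshold for minimum bounded-depth and bounded-diameter spanning trees and Steiner trees in random networks. *Combinatorica*, 32:1–33, 2012.

[5] M. Bayati, C. Borgs, A. Braunstein, J. Chayes, A. Ramezanpour, and R. Zecchina. Statistical mechanics of Steiner trees. *Physical Review Letters*, 101:037208, 2008.

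[6] B. Bollobás. The chromatic number of random graphs. *Combinatorica*, 8:49–55, 1988.

[7] B. Bollobás, D. Gamarnik, O. Riordan, and B. Sudakov. On the value of a random minimum weight Steiner tree. *Combinatorica*, 24:187–207, 2004.

[8] J. Byrka, F. Grandoni, and V. Traub. The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2. In *Proceedings of FOCS*, 2024.

[9] S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks*, 1:195–207, 1971.

[10] P. Flajolet and R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

[11] S. Janson. One, two and three times $\log n/n$ for paths in a complete graph with random weights. *Combinatorics, Probability and Computing*, 8:347–361, 1999.

[12] P. Paschmanns and V. Traub. The bidirected cut relaxation for Steiner tree: Better integrality gap bounds and the limits of moat growing. arXiv:2602.19879, 2026.

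[13] T. Polzin and S. Vahdati Daneshmand. A comparison of Steiner tree relaxations. *Discrete Applied Mathematics*, 112:241–261, 2001.

[14] T. Polzin and S. Vahdati Daneshmand. Improved algorithms for the Steiner problem in networks. *Discrete Applied Mathematics*, 112:263–300, 2001.

[15] T. Polzin and S. Vahdati Daneshmand. On Steiner trees and minimum spanning trees in hypergraphs. *Operations Research Letters*, 31:12–20, 2003.

[16] J. Wästlund. The mean field traveling salesman and related problems. *Acta Mathematica*, 204:91–150, 2010.

[17] R. T. Wong. A dual ascent approach for Steiner tree problems on a directed graph. *Mathematical Programming*, 28:271–287, 1984.
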